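# Exact Minimum Cost Routing Subject to Stability on Markov-Modulated Wireless Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the exact minimization of the Dirichlet routing cost, subject to finite average backlog, on multiclass multihop wireless networks with integer packets, finite capacities and arbitrary interference. Arrivals and channels are modulated by a hidden finite Markov chain, and arrivals have finite moments of all orders. The minimum need not be attained, and we give a necessary and sufficient condition on the cycles of the chain for it to be attained. We then construct one protocol, using no statistics, that is stable whenever some causal policy is stable and has exactly minimum cost whenever some stable causal policy does. When no minimizer exists, its cost is within $O(1/V)$ of the infimum, for a chosen parameter $V$. The stability and exactness guarantees cannot both be met with finite memory, nor on all stationary ergodic inputs. This corrects and strengthens the minimum cost claim of Banirazi, Jonckheere and Krishnamachari.

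## 1. INTRODUCTION

Packets arrive at random in a slotted wireless network and must cross interfering, time-varying links to reach their destinations. Those bound for node $d$ form class $d$. Let $f_{ij}^{(d)}(n)$ be the number of them sent over link $ij$ in slot $n$, and let $\rho_{ij}^{(d)}(n)\ge1$ be a cost factor. The Dirichlet routing problem of [1] is

$$\text{Minimize: }\ \limsup_{\tau\to\infty}\frac1\tau\sum_{n<\tau}\mathbb E\sum_{ij,d}\rho_{ij}^{(d)}(n)f_{ij}^{(d)}(n)^2\qquad\text{Subject to: queue stability.}\tag{1}$$

Corollary 1 of [1] asserts that a memoryless protocol solves (1) for every stabilizable input, without statistics. That assertion fails on a single link. There the protocol can pay twice the minimum, and for Poisson traffic the problem may have no solution at all (Sec. 6). What one can ask of a protocol is the following.

- **(G1)** It is stable whenever some policy is stable.
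- **(G2)** It solves (1) whenever some policy solves (1).

We meet both requirements for Markov-modulated inputs, against policies that know the input law and see the hidden state.

**Related Work.** Back-Pressure (BP) [2] with a penalty parameter $V$ has cost gap $O(1/V)$ and backlog $O(V)$ inside the capacity region [3]. Letting $V$ grow closes the gap, but guarantees only sublinear backlog [3]. Under sharpness assumptions on the dual problem, place-holders [4], LIFO service [5], dual learning [6] and floating queues [7] give polylogarithmic delay bounds, in some cases by giving up a small fraction of packets. These bounds diverge as the gap closes, which is unavoidable on some inputs [8, 9]. Exact optimality with bounded queues is known for deterministic rate control [10]. A uniclass form of the claim of [1] appears in [11] under an additional assumption.

Restricting control to the actions of an optimal linear program, and balancing them by feedback, is an idea from bin packing [12, 13] and dynamic matching [14]. Here a queue may need arbitrarily long upward excursions, while its downward excursions must stay bounded. We handle this with the perceptron boundedness theorem [15, 16] and the cycle decomposition used in mean payoff games [17]. Our statistical tests are eventually correct, in the spirit of [18].

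**Contribution.** First, we characterize the modulated inputs that are stabilizable, and those for which (1) has a solution (Th. 1).

Second, we give one protocol satisfying (G1) and (G2) on all modulated inputs (Th. 2). It needs no slack in capacity, no unique Lagrange multiplier, and no bound on the number of hidden states. We know of no earlier protocol with both properties, even for i.i.d. inputs.

Third, whenever (1) is solvable for a modulated input, it is solved by a memoryless BP rule with place-holders and capped pressures, whose parameters depend on the input law (Cor. 1).

Fourth, Th. 2 cannot be achieved with finite memory, and it does not extend to all stationary ergodic inputs (Th. 3).

**Notation.** We write $\|\cdot\|$ and $|\cdot|$ for the Euclidean and $\ell_1$ norms, $\mathbf 1$ for the all-ones vector, and $x^-=\max\{-x,0\}$ entrywise. The letter $K$ denotes finite constants independent of time.

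**Note.** We do not claim minimum delay. Our backlog bounds can be exponentially large in the network size, and the step that selects parameters is centralized and not claimed to be efficient.

## 2. PRELIMINARIES

### 2.1 State Model and Interference

There are $N$ queues, one for each node and each class not destined for it. With $B$ the reduced multiclass incidence matrix,

$$q(n+1)=q(n)+a(n)-Bf(n),\qquad q(0)=0.$$

In channel state $S$, the action $f$ belongs to the finite set $F_S$ of nonnegative integer vectors that respect the link capacities and use only links of one interference-free schedule. The interference model is arbitrary. No queue may send more than it holds. The slot cost is $c_S(f)=\sum\rho_{ij}^{(d)}(S)(f_{ij}^{(d)})^2$.

### 2.2 Time-Varying Traffic and Topology

The input $s(n)=(a(n),S(n))$ is *modulated* if there is a stationary irreducible Markov chain $z(n)$, with finitely many states, such that:

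- $S(n)$ is a function of $z(n)$;
- given the chain, the vectors $a(n)\in\mathbb Z_+^N$ are independent, with laws that depend only on $z(n)$ and have all moments finite.

This includes i.i.d. Poisson, Markov-modulated Poisson and periodic traffic. Inputs are modulated until Sec. 6. Let $J$ be the number of hidden states, $\lambda=\mathbb E a(0)$ and $p_S=\Pr\{S(0)=S\}>0$.

A *word* is a finite sequence of input values, and it is *possible* if it has positive probability. A *cycle* is a word that can be emitted along distinct hidden states $z_1,\dots,z_m$ for which the transitions $z_1\to\dots\to z_m\to z_1$ all have positive probability.

### 2.3 Stability and Policies

A *policy* may know the input law, randomize, and observe $z$ and $s$ up to the current slot. It cannot see the future. A *protocol* does not know the law. It sees only past inputs and the current channel state, including its capacities and cost factors.

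A policy is *stable* if $\limsup_\tau\tau^{-1}\sum_{n<\tau}\mathbb E|q(n)|<\infty$. Since $\mathbb E|q(n)|$ changes by a bounded amount per slot, stability implies

$$\mathbb E|q(\tau)|=o(\tau).\tag{2}$$

An input is *stabilizable* if some policy is stable.

## 3. DIRICHLET'S PRINCIPLE AND SOLVABILITY

### 3.1 Prelude: The Static Problem

Consider the usual linear program over action frequencies $\nu(S,f)\ge0$, $f\in F_S$:

$$C^*=\min\sum\nu(S,f)c_S(f)\quad\text{subject to}\quad\sum_f\nu(S,f)=p_S,\quad\sum\nu(S,f)Bf=\lambda.\tag{3}$$

A *pattern* $A$ is a family of nonempty sets $A_S\subseteq F_S$. When (3) is feasible, let $A^{\rm st}$ contain the actions used by some feasible solution, and $A^{\rm opt}$ those used by some optimal solution. By averaging, each is exactly the support of one feasible solution.

The dual of (3) minimizes the Dirichlet-type energy
$$\sum_Sp_S\max_{f\in F_S}\,[y\cdot Bf-c_S(f)]-\lambda\cdot y$$
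over potentials $y$. Strict complementarity [19] gives a minimizer $y^*$ with

$$A^{\rm opt}_S=\arg\max_{f\in F_S}\,[y^*\cdot Bf-c_S(f)].\tag{4}$$

This is Ohm's law for packets. On a scheduled link below capacity, each class carries a nearest nonnegative integer to its potential drop divided by $2\rho_{ij}^{(d)}$. By complementary slackness, every feasible $\nu$ supported on $A^{\rm opt}$ is optimal.

A policy *follows* $A$ if the expected fraction of slots with $f(n)\notin A_{S(n)}$ tends to zero.

**Lemma 1.** *If a policy is stable, then (3) is feasible, the policy follows $A^{\rm st}$, and its cost is at least $C^*$. If its cost equals $C^*$, it follows $A^{\rm opt}$.*

*Proof.* The expected action frequencies over $\tau$ slots have marginals $p_S$ and mean net outflow $\lambda-\mathbb Eq(\tau)/\tau$. By (2), all their limit points are feasible. If the cost is $C^*$, all are optimal. ∎

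### 3.2 Cycles of the Input

Fix a pattern $A$. For a word $w=((a_1,S_1),\dots,(a_m,S_m))$, define

$$D_w=\sum_{k=1}^m\big(a_k-B\,\mathrm{conv}A_{S_k}\big),$$
$$L=\mathrm{span}\{B(f-f'):f,f'\in A_S\text{ for some }S\},\qquad L_+=L\cap\mathbb R_+^N.$$

The polytope $D_w$ contains the backlog changes that mixtures of allowed actions can produce over $w$. It lies in one coset of $L$.

Call $A$ **sustainable** if $D_w\cap L_+\ne\emptyset$ for every cycle $w$. Thus each cycle can be served without depleting any queue, and the surplus lies in a direction that the allowed actions can control.

**Theorem 1.** *Consider a modulated input.*

1. *It is stabilizable if and only if (3) is feasible and $A^{\rm st}$ is sustainable. The infimum in (1) is then $C^*$.*
2. *Problem (1) has a solution if and only if (3) is feasible and $A^{\rm opt}$ is sustainable.*

The proof is completed in Sec. 5.3. Necessity rests on the next lemma.

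**Lemma 2.** *If a stable policy follows $A\in\{A^{\rm st},A^{\rm opt}\}$, then $A$ is sustainable.*

*Proof.* Let $Q$ be the average backlog. Call a slot exceptional if its action is outside $A$. Suppose $D_w\cap L_+=\emptyset$ for a cycle $w$ starting at hidden state $z_1$.

Suppose first that $D_w\not\subseteq L$. Choose a unit vector $v\perp L$ whose inner product with $D_w$ is nonzero. For each input value $s$, the product $v\cdot g$ has a single value $\phi(s)$ on $g\in D_s$. Since $A$ supports a feasible solution, $\mathbb E\phi(s(0))=0$.

Over a window with no exceptional slot, the sum of $\phi$ equals $v\cdot(q(n+t)-q(n))$. Markov's inequality and averaging over $n$ give

$$\Pr\Big\{\Big|\sum_{k<t}\phi(s(k))\Big|>M\Big\}\le 2Q/M\qquad\text{for all }t,M.$$

The sums of $\phi$ over successive excursions from $z_1$ are i.i.d. with mean zero and finite variance. That variance is positive, because $w$ is an excursion with nonzero sum. The regenerative central limit theorem contradicts the display.

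Suppose next that $D_w\subseteq L$. Then $D_w$ misses $\mathbb R^N_+$, so some $v\ge0$ satisfies $v\cdot g\le-1$ on $D_w$. Given any past before slot $n$, the following has probability at least some $\delta_m>0$: the chain reaches $z_1$ within $J$ slots, with arrivals below a fixed constant, and then emits $w$ a total of $m$ times in succession.

The approach to $z_1$ raises $v\cdot q$ by at most a constant $K$ independent of $m$. Without exceptional slots, the repetitions lower it by at least $m$. Take $m>\|v\|(2Q+1)+K$. If $|q(n)|\le2Q+1$, an exceptional slot must then occur within $J(m+1)$ slots. The event $|q(n)|\le2Q+1$ has lower time average probability at least $1/2$. Hence exceptional slots have positive frequency, a contradiction. ∎

### 3.3 Observable Certificates

A protocol cannot see the cycles of the hidden chain. We therefore restate sustainability in terms of observed words.

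**Lemma 3.** *Let $A$ be sustainable. There is a constant $\kappa$ such that, along every possible word, one can choose $f^*(k)\in\mathrm{conv}A_{S(k)}$ and vectors $U(n)$ with*

$$U(0)=0,\qquad U(n+1)-U(n)\in L_+,\qquad\Big\|\sum_{k<n}(a(k)-Bf^*(k))-U(n)\Big\|\le\kappa.$$

*Proof.* Fix a hidden path that can emit the word. Each arrival law has finitely many minimal support points, by Dickson's lemma. Write $a(k)=a^\circ(k)+a'(k)$, where $a^\circ(k)$ is such a point for $z(k)$ and $a'(k)\ge0$. Every hidden state lies on a cycle, and $D_w\subseteq L$ for every cycle. Changing one arrival in a cycle therefore shows that $a'(k)\in L_+$.

Push the slots on a stack in order. Before pushing slot $k$, check whether a slot with hidden state $z(k)$ is present. If so, pop it and all slots above it. The stack always has at most $J$ slots, and each popped group, with arrivals $a^\circ$, is a cycle.

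On each popped group choose $f^*$ so that the total of $a^\circ-Bf^*$ lies in $L_+$. Choose it arbitrarily elsewhere. Let $U(n)$ be $\sum_{k<n}a'(k)$ plus the totals of the groups popped before time $n$. The difference in the statement consists of at most $J$ bounded terms. ∎

The mixtures $f^*$ may depend on the future. They are used only in the analysis.

Let $b=\max\{1,2\max|f|\}$ and $\bar c=\max c_S(f)$, with maxima over $A$. For a word $w$ of length $\ell$, put

$$\sigma(w)=\sum_k(\|a_k\|+b),\qquad h(w)=\max_{v\in L,\,\|v\|=1}\ \min_{g\in D_w}v\cdot g,\qquad H(w)=h(w)+\frac{\sigma(w)^2}{\ell^2}+1.$$

If $L=\{0\}$, set $h(w)=-\sigma(w)$. In all cases $|h|\le\sigma$, so $H\ge-\ell^2/4$. An integer $\ell\ge1$ *certifies* $A$ if

- **(I)** $\mathrm{dist}(D_w,L_+)\le\ell$ for every possible word $w$, of any length;
- **(II)** $\mathbb E\{H(s(n),\dots,s(n+\ell-1))\mid s(0),\dots,s(n-1)\}\le0$ for every $n$.

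**Lemma 4.** *A pattern $A\in\{A^{\rm st},A^{\rm opt}\}$ is sustainable if and only if some $\ell$ certifies it.*

*Proof.* Repeating a cycle $m$ times multiplies $\mathrm{dist}(D_w,L_+)$ by $m$. Thus (I) implies sustainability. Conversely, Lemma 3 gives (I) for $\ell\ge\kappa$.

For (II), take a feasible $\nu$ with support $A$. For a unit vector $v\in L$,

$$\mathbb E\min_{g\in D_{s(0)}}v\cdot g=\sum\nu(S,f)\Big[v\cdot Bf-\max_{f'\in A_S}v\cdot Bf'\Big]<0,$$

since equality would force $v\perp L$. By compactness this is at most $-\alpha<0$, uniformly in $v$. If $w$ has length $\ell$ and contains $n_S$ occurrences of $S$, then

$$h(w)\le-\alpha\ell+\Big\|\sum_k(a_k-\lambda)\Big\|+b\sum_S|n_S-\ell p_S|.$$

For $L=\{0\}$ this holds with $\alpha=1$. From every initial hidden state, the last two terms have mean $o(\ell)$, and $\mathbb E\sigma(w)^2=O(\ell^2)$. So (II) holds for all large $\ell$. ∎

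## 4. DEFICIT-BASED ROUTING PROTOCOL

### 4.1 The Deficit Rule

Given $A$, $\ell$ and $V\ge0$, set

$$\theta=10\ell^2+2\ell V\bar c,\qquad\Phi(x)=\theta\,\mathbf 1\cdot x+\tfrac12\|x^-\|^2,\qquad\psi(x)=\nabla\Phi(x)=\theta\mathbf 1-x^-.$$

The rule keeps one signed counter per queue, starting from $x(0)=0$.

**Weighing:** Give the queues the pressures $\psi(x(n))$. A deficit lowers the pressure, but no surplus raises it above $\theta$.

**Scheduling:** Choose $\hat f(n)\in A_{S(n)}$ to maximize $\psi(x(n))\cdot Bf-Vc_{S(n)}(f)$, breaking ties in a fixed order.

**Forwarding:** Each queue sends as many of the packets prescribed by $\hat f(n)$ as it holds. Set $x(n+1)=x(n)+a(n)-B\hat f(n)$, regardless of any shortage.

### 4.2 Selecting the Parameters

Fix $V\ge1$. At times $n=2^k$, the protocol takes the following steps, with $\varepsilon=n^{-1/3}$.

**S1:** Replace $(\lambda,p)$ in (3) by empirical means. Let $X_n$ contain the $\nu\ge0$ that satisfy each equation to within $\varepsilon$. Let $X_n^{\rm opt}$ contain those members whose cost is within $\varepsilon^{1/2}$ of the minimum over $X_n$. Let $\hat A^{\rm st}$ and $\hat A^{\rm opt}$ contain the actions that receive mass at least $\varepsilon^{1/3}$ from some member of $X_n$ and $X_n^{\rm opt}$, respectively.

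**S2:** A pair $(A,\ell)$ *passes* if both of the following hold.

- Every word $w$ in the history has $\mathrm{dist}(D_w,L_+)\le\ell$.
- For every word $w'$ of length at most $\log n$, including the empty word, the sum of $H(w)$ over all occurrences of $w'$ followed by a word $w$ of length $\ell$ is at most $n^{2/3}$.

**S3:** Select $\hat A^{\rm opt}$ with its least passing $\ell\le\log\log n$. If there is none, do the same with $\hat A^{\rm st}$. Compute $x(n)$ by replaying the selected rule from slot 0, and use that rule until time $2n$.

The network idles whenever these instructions specify no action.

## 5. ANALYSIS OF OPTIMAL PERFORMANCE

**Theorem 2.** *For every stabilizable modulated input, the protocol of Sec. 4 has the following properties.*

1. *It is stable.*
2. *If (1) has a solution, its cost is exactly $C^*$, for every $V\ge1$.*
3. *Otherwise its cost is at most $C^*+K/V$, where $K$ depends on the network and input but not on $V$.*

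In Lemmas 6–8, we run the deficit rule with $A\in\{A^{\rm st},A^{\rm opt}\}$ and an $\ell$ that certifies it. These lemmas hold for any tie-breaking based on observed inputs.

### 5.1 Bounded Deficits

The next lemma is a form of the perceptron boundedness theorem [15, 16]. We prove the version needed.

**Lemma 5.** *Let $\mathcal G\subset\mathbb R^N$ be a finite set of unit vectors. Let $\gamma\in(0,1]$ be a lower bound on all nonzero distances from a member of $\mathcal G$ to the span of a subset of $\mathcal G$. Consider a sequence starting at 0 in which each step $r\to r'$ has length at most $R$ and is a nonnegative combination of vectors $e\in\mathcal G$ with $e\cdot r\le R$. Then all its terms have norm at most $R(5/\gamma)^N$.*

*Proof.* Put $t_m=R(5/\gamma)^m$. For a subspace $T$ spanned by a subset of $\mathcal G$, let $r_T$ be the component of $r$ orthogonal to $T$. Define

$$G(r)=\max_T\big(\|r_T\|^2+t_{\dim T}^2\big).$$

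As $\|r\|^2\le G(r)$ and $G(0)\le t_N^2$, it suffices to prove $G(r')\le G(r)$.

Let $T$, of dimension $m$, attain $G(r')$. Comparison with the zero subspace gives $\|r'-r'_T\|\le t_m$. For $e\in\mathcal G\setminus T$, comparison with $T+\mathbb Re$ gives

$$|e\cdot r'_T|\ge\gamma\sqrt{t_{m+1}^2-t_m^2}>3t_m.$$

If $e$ is used in the step, then $e\cdot r'_T\le2R+t_m\le3t_m$. Hence $e\cdot r'_T$ is negative when $e\notin T$, and it is zero when $e\in T$. It follows that $(r'-r)\cdot r'_T\le0$. Therefore $\|r_T\|\ge\|r'_T\|$, which proves the claim. ∎

**Lemma 6.** *There is a constant $K_0$ such that $\|x(n)^-\|\le K_0$ for all $n$, along every possible word.*

*Proof.* Take $f^*$ and $U$ from Lemma 3, and put

$$\tilde x(n)=U(n)+\sum_{k<n}B(f^*(k)-\hat f(k)),\qquad r=\tilde x^-.$$

Then $\|\tilde x-x\|\le\kappa$. The scheduling step gives, for every $f\in A_{S(n)}$,

$$r(n)\cdot B(\hat f(n)-f)\le R:=2b(\theta\sqrt N+\kappa)+V\bar c.\tag{5}$$

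Because pressures are capped, $R$ does not depend on how large the other counters are.

Let $\mathcal G$ contain the coordinate vectors $\pm e_i$ and the normalized nonzero vectors $B(f'-f)$, for $f,f'$ in a common $A_S$. These integer vectors have norm at least one, so (5) survives normalization.

Split the update of $\tilde x$ in two. First subtract $u=B(\hat f(n)-f^*(n))$, a convex combination of the vectors in (5). This moves $r$ by at most $2b\le R$, to a point $r'=r+u+\sum_i\eta_ie_i$. Since $r'_i\le\max\{r_i+u_i,0\}$, a positive $\eta_i$ requires $r_i\le2b$. Negative coefficients are always permitted, because $-e_i\cdot r\le0$. So the move satisfies Lemma 5.

Next add $U(n+1)-U(n)\ge0$. This only lowers $r$, and can be divided into short permitted steps. Lemma 5 now gives $K_0=R(5/\gamma)^N+\kappa$. ∎

### 5.2 Stability

**Lemma 7.** *The deficit rule satisfies $\sum_{n<\tau}\mathbb E|x(n)|\le K\tau$ and is stable.*

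*Proof.* Let $P$ be the orthogonal projection onto $L$. Since $x(n)\in D_w$ for the word seen so far, (I) gives $\|x-Px\|\le\ell$. Checking each coordinate shows that

$$\Phi(x)\ge\theta|x|-2N\theta^2,\qquad\psi(x)\cdot x\ge\theta|x|-N\theta^2.\tag{6}$$

Set $\Psi(n)=\Phi(Px(n))+2N\theta^2$. Fix $n$, let $v=P\psi(Px(n))$, and let $w$ be the next $\ell$ inputs.

The map $\psi$ is 1-Lipschitz. For any slot $k$ of this block and any $f\in A_{S(k)}$, the vector $B(f-\hat f(k))$ lies in $L$. The scheduling step therefore gives

$$v\cdot B(f-\hat f(k))\le2b(\ell+\sigma(w))+V\bar c.$$

Also $\Psi(n+\ell)-\Psi(n)\le v\cdot(x(n+\ell)-x(n))+\sigma(w)^2/2$. Summing over the block and using $\ell\le b\ell\le\sigma(w)$ yields

$$\Psi(n+\ell)-\Psi(n)\le\|v\|h(w)+5\sigma(w)^2+\ell V\bar c.\tag{7}$$

If $\|Px(n)\|\ge2N\theta$, then (6) gives $\|v\|\ge\theta/2=5\ell^2+\ell V\bar c$. The right side of (7) is then at most $\|v\|H(w)-5\ell^2$. By (II), its mean given the observed past is at most $-1$.

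If $\|Px(n)\|<2N\theta$, then $\Psi(n)$ is bounded. In both cases Lemma 6 gives $|\Psi(n+\ell)-\Psi(n)|\le K\sigma(w)$, whose conditional second moment is bounded. Hence

$$\mathbb E\Psi(n+\ell)^2-\mathbb E\Psi(n)^2\le K-2\,\mathbb E\Psi(n).$$

Summing over $n$ and using (6) proves the bound on $x$.

It remains to compare real queues with counters. A queue never receives more than its prescribed inflow. If queue $i$ can meet its prescribed outflow, $q_i-x_i$ therefore does not increase. Otherwise it sends everything it holds, and the new value of $q_i-x_i$ is at most $b-x_i(n)\le b+K_0$. Consequently, if the rule controls the network from time $n_0$ on, then

$$q_i(n)\le q_i(n_0)+x_i(n)+b+K_0\qquad(n\ge n_0).\tag{8}$$

Taking $n_0=0$ proves stability. ∎

### 5.3 Minimum Cost Routing

**Lemma 8.** *The average cost of the prescribed actions $\hat f$ is $C^*$ when $A=A^{\rm opt}$. When $A=A^{\rm st}$ and $V>0$, it is at most $C^*+K/V$, with $K$ independent of $V$. The real cost is no larger.*

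*Proof.* Real transmissions never exceed prescribed ones, which proves the last statement. As in (2), $\mathbb E|x(\tau)|=o(\tau)$. All limit points of the expected frequencies of $\hat f$ are thus feasible for (3). If they are supported on $A^{\rm opt}$, they are optimal.

For $A=A^{\rm st}$ we use the drift-plus-penalty argument [3]. Let $\bar f_S$ and $C_S$ be the mean action and mean cost in state $S$ under an optimal solution of (3). Its actions belong to $A^{\rm st}$. With $\psi_n=\psi(x(n))$,

$$\Phi(x(n+1))-\Phi(x(n))+Vc_{S(n)}(\hat f(n))\le VC_{S(n)}+\psi_n\cdot(a(n)-B\bar f_{S(n)})+\tfrac12(\|a(n)\|+b)^2.$$

The vector $a-B\bar f_S$ has stationary mean zero. By Poisson's equation for a finite irreducible chain, its mean given $z(n)$ equals $\chi(z(n))-\mathbb E\{\chi(z(n+1))\mid z(n)\}$ for some function $\chi$. The middle term on the right therefore has mean

$$\mathbb E\,\psi_n\cdot[\chi(z(n))-\chi(z(n+1))].$$

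Put $\beta^2=\mathbb E(\|a(0)\|+b)^2$. Since $\psi_n$ is bounded and $\mathbb E\|\psi_{n+1}-\psi_n\|\le\beta$, summation by parts bounds the sum of these means over $\tau$ slots by $\tau\beta\max\|\chi\|+O(1)$. As $\Phi$ is bounded below, the cost is at most $C^*+(\beta^2/2+\beta\max\|\chi\|)/V$. ∎

*Proof of Theorem 1.* For a stabilizable input, Lemmas 1 and 2 show that (3) is feasible and $A^{\rm st}$ is sustainable. Conversely, under those conditions Lemmas 4, 7 and 8 give stable policies with costs approaching $C^*$. With Lemma 1, this proves part 1.

A solution of (1) must then have cost $C^*$, so Lemmas 1 and 2 make $A^{\rm opt}$ sustainable. Conversely, if $A^{\rm opt}$ is sustainable, Lemmas 4, 7 and 8 give a stable policy of cost $C^*$. ∎

With suitable parameters, the solution has the per-slot structure of BP.

**Corollary 1.** *Suppose (1) has a solution for a modulated input. Then there are $W>0$, an integer $M$ and a vector $o$, depending on the input law, for which the following memoryless rule is a solution. Start each queue with $M$ place-holder packets, treated as ordinary packets. In each slot choose $f\in F_S$ to maximize*

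$$(o+\min\{q,M\mathbf 1\})\cdot Bf-Wc_S(f).$$

*Proof.* Take the deficit rule for $A^{\rm opt}$ with $V=0$. Let $M\ge K_0+b$, $o=Wy^*+(\theta-M)\mathbf 1$ and $x=q-M\mathbf 1$. The objective becomes

$$W[y^*\cdot Bf-c_S(f)]+\psi(x)\cdot Bf.$$

While $\|x^-\|\le K_0$, its last term is bounded. By (4), for large $W$ every maximizer is then a valid choice of the deficit rule, and no queue runs short. Lemma 6 maintains the bound by induction on time. Lemmas 7 and 8 finish the proof. ∎

### 5.4 Unknown Statistics

*Proof of Theorem 2.* Let $A^\circ=A^{\rm opt}$ if (1) has a solution, and $A^\circ=A^{\rm st}$ otherwise. By Th. 1 and Lemma 4, there is a least integer $\ell^\circ$ that certifies it.

Call an event *overwhelming* if it fails with probability $O(n^{-j})$ for every $j$. We show that the selection of $(A^\circ,\ell^\circ)$ at time $n$ is overwhelming.

We use a standard consequence of Poisson's equation and Burkholder's inequality. For a function of a fixed number of consecutive inputs with all moments finite, the centered sum of $n$ terms has $j$th absolute moment $O(n^{j/2})$. In particular, it is overwhelming that its empirical mean is within $n^{-1/3}$ of its mean.

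*The patterns are correct.* Suppose all channel states have appeared and the empirical means are accurate to $\varepsilon$. Hoffman's bound [20] says that the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. Thus $X_n$ contains the feasible set of (3) and lies within $O(\varepsilon)$ of it.

The minimum cost on $X_n$ consequently lies in $[C^*-O(\varepsilon),C^*]$. For large $n$, the set $X_n^{\rm opt}$ contains the optimal set and, by Hoffman's bound again, lies within $O(\varepsilon^{1/2})$ of it. The threshold $\varepsilon^{1/3}$ then recovers both patterns exactly.

*The pair $(A^\circ,\ell^\circ)$ passes.* The first test holds by (I). For the second, fix $w'$ and group the starting positions of $w$ by their residues modulo $\ell^\circ$. Within a group, the terms

$$\mathbb I\{w\text{ is preceded by }w'\}\,\min\{H(w),n^{1/20}\}$$

are supermartingale differences by (II). For large $n$ they are bounded in absolute value by $n^{1/20}$. By Azuma's inequality, their sum exceeds $n^{2/3}/\ell^\circ$ with probability at most $\exp(-n^{1/5})$ for large $n$.

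It is overwhelming that all arrivals before time $n$ have norm at most $n^{1/50}$. On that event the truncation has no effect for large $n$, and only $\exp(O(\log^2n))$ words $w'$ are relevant. A union bound applies.

*Each smaller $\ell$ fails.* If $\ell<\ell^\circ$ violates (I), a fixed possible word witnesses this, and its appearance is overwhelming. If it violates (II), then $\mathbb E[\mathbb I\{w\text{ is preceded by }w'\}H(w)]>0$ for a fixed $w'$. It is then overwhelming that the corresponding sum exceeds $n^{2/3}$.

*An unsustainable $A^{\rm opt}$ is rejected.* Some cycle has $\mathrm{dist}(D_w,L_+)>0$. A run of $O(\log\log n)$ copies of it makes every $\ell\le\log\log n$ fail. Divide the history into blocks of length $O(\log\log n)$, long enough to reach the cycle and complete this run. Given the past, each block contains the run with probability at least $(\log n)^{-K}$. Its appearance is therefore overwhelming.

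This proves the claim about selection. Let $n_*$ be the first update time from which $(A^\circ,\ell^\circ)$ is always selected. Then $\Pr\{n_*>n\}=O(n^{-j})$ for every $j$.

Let $x^\circ$ be the counter process of this rule run from slot 0. Because of the replay in S3, the protocol prescribes exactly the actions of that run from $n_*$ on. By (8), for all $n$,

$$|q(n)|\le\sum_{k<n_*}|a(k)|+|x^\circ(n)|+N(b+K_0).$$

By Cauchy–Schwarz, the first term has mean at most $K\sum_k\Pr\{n_*>k\}^{1/2}<\infty$. Lemma 7 now gives stability. Slot costs are bounded and $\mathbb En_*<\infty$, so Lemma 8 gives both upper bounds on cost. Lemma 1 gives equality in part 2. ∎

## 6. EXAMPLES AND LIMITS

Take one link with unit cost factor, constant integer capacity $\mu$, and arrival rate $\lambda<\mu$. Strict convexity gives $A^{\rm opt}=\{\lfloor\lambda\rfloor,\lceil\lambda\rceil\}$. For noninteger $\lambda$, Th. 1 says that (1) is solvable exactly when every cycle averages at least $\lfloor\lambda\rfloor$ arrivals per slot. For integer $\lambda$, every cycle must average exactly $\lambda$.

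With i.i.d. Poisson arrivals, (1) is therefore solvable if and only if $\lambda<1$.

Solvability also depends on temporal structure. Let $\mu=3$, and let empty slots alternate with slots bringing 2 or 5 packets with equal probability. Then $\lambda=7/4$ and (1) is solvable. It is not solvable for i.i.d. arrivals with the same marginal law.

Finally, let $\mu=2$, and let two packets arrive with probability $1/4$ in each slot, independently. The protocol of [1] sends $\min\{q,2\}$ packets and has average cost 1. Sending one packet at a time is stable and costs $1/2$.

The next theorem shows that neither the growing memory nor the restriction on inputs in Th. 2 can simply be removed.

**Theorem 3.**

1. *No time-invariant protocol, even randomized, whose memory consists of the queue lengths and a finite internal state satisfies (G1) and (G2) for all i.i.d. inputs on one link of capacity 2.*
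2. *On a four-node network, every protocol is unstable for some stationary ergodic input, with bounded arrivals and finitely many channel states, for which (1) has a solution.*

*Proof.* For part 1, let arrivals be 0 or 2. The queue length and internal state form a countable Markov chain whose possible transitions are the same for $\lambda=1/2$ and $\lambda=3/2$.

Suppose the protocol solves (1) at $\lambda=1/2$. Its time-averaged laws are tight, so they have a stationary limit point. The support of this law is a closed set of reachable states. By Lemma 1, two packets are never sent from these states. At $\lambda=3/2$, the same set is entered with positive probability, after which the backlog grows linearly. This violates (G1).

For part 2, take a source, two relays and a destination. All cost factors are one, each link is off or has capacity one, and the source uses one link at a time. Fix $\omega\in\{1,2\}^{\mathbb N}$. The input is the stationary concatenation of independent episodes, of type $k\ge1$ with probability $2^{-k}$. It is ergodic. An episode of type $k$ has three phases:

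- for $k$ slots, all links are off;
- for $k+1$ slots, only the source links are on, and one packet arrives in each of the first $k$;
- for $k$ slots, only the link from relay $\omega_k$ to the destination is on.

A policy that knows $\omega$ skips the initial episode, reads $k$ from each first phase, and uses relay $\omega_k$. It is stable. All stable policies pay two units per packet, so it solves (1).

Now fix a protocol and draw the $\omega_k$ independently and uniformly. Each complete episode brings $k$ packets before offering $k$ departures. Hence the backlogs at episode ends increase to a limit $Z\le\infty$, and each is a lower bound on all later backlogs.

Consider the start of the third phase of the first complete episode of type $k$. Unless the initial episode also had type $k$, the protocol has no information about $\omega_k$. At least $k$ packets are present, and some relay holds at most half of those present. Thus $\Pr\{Z\ge k/2\}\ge1/2-o(1)$, and so $\Pr\{Z=\infty\}\ge1/2$. By Fubini's theorem, for some fixed $\omega$ the backlog tends to infinity with positive probability. The protocol is unstable on that input. ∎

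## 7. CONCLUSION

For modulated inputs, exact minimum cost is compatible with finite average backlog precisely when the optimal actions can sustain every cycle of the input. One protocol attains the minimum in all such cases and remains stable on every other stabilizable modulated input. The proofs of Ths. 1 and 2 use only that the cost is nonnegative and nondecreasing in each transmission, so they also cover costs other than the quadratic one. It remains open whether the parameters can be selected locally, and how small the backlog can be made.

## REFERENCES

[1] R. Banirazi, E. Jonckheere, and B. Krishnamachari, "Dirichlet's principle on multiclass multihop wireless networks: minimum cost routing subject to stability," in *MSWiM*, 2014.

[2] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, 1992.

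[3] M. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[4] L. Huang and M. Neely, "Delay reduction via Lagrange multipliers in stochastic network optimization," arXiv:0904.3795.

[5] L. Huang, S. Moeller, M. Neely, and B. Krishnamachari, "LIFO-Backpressure achieves near optimal utility-delay tradeoff," arXiv:1008.4895.

[6] L. Huang, X. Liu, and X. Hao, "The power of online learning in stochastic network optimization," arXiv:1404.1592.

[7] S. Supittayapornpong and M. Neely, "Achieving utility-delay-reliability tradeoff in stochastic network optimization with finite buffers," arXiv:1501.03457.

[8] R. Berry and R. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, 2002.

[9] M. Neely, "Optimal energy and delay tradeoffs for multiuser wireless downlinks," *IEEE Trans. Inf. Theory*, 2007.

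[10] H. Yu and M. Neely, "A new backpressure algorithm for joint rate control and routing with vanishing utility optimality gaps and finite queue lengths," *IEEE/ACM Trans. Netw.*, 2018.

[11] R. Banirazi, E. Jonckheere, and B. Krishnamachari, "Heat-Diffusion: Pareto optimal dynamic routing for time-varying wireless networks," arXiv:1902.05649.

[12] C. Courcoubetis and R. Weber, "Necessary and sufficient conditions for stability of a bin-packing system," *J. Appl. Probab.*, 1986.

[13] J. Csirik, D. Johnson, C. Kenyon, J. Orlin, P. Shor, and R. Weber, "On the sum-of-squares algorithm for bin packing," *J. ACM*, 2006.

[14] V. Gupta, "Greedy algorithm for multiway matching with bounded regret," *Oper. Res.*, 2024.

[15] H. Block and S. Levin, "On the boundedness of an iterative procedure for solving a system of linear inequalities," *Proc. AMS*, 1970.

[16] E. Amaldi and R. Hauser, "Boundedness theorems for the relaxation method," *Math. Oper. Res.*, 2005.

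[17] A. Ehrenfeucht and J. Mycielski, "Positional strategies for mean payoff games," *Int. J. Game Theory*, 1979.

[18] A. Dembo and Y. Peres, "A topological criterion for hypothesis testing," *Ann. Statist.*, 1994.

[19] A. Goldman and A. Tucker, "Theory of linear programming," in *Linear Inequalities and Related Systems*, 1956.

[20] A. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, 1952.
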